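\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\un}[1]{\underline{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Which representations for multivariate extremes can occur together?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extremes of a random vector with exponential margins may be described by an exponent measure, by hidden regular variation, by conditional extremes limits, by decay rates of joint probabilities, or by the limit set of scaled sample clouds. Several links between these descriptions are known, and we ask whether there are others. We give necessary and sufficient conditions, in any dimension, for a limit set, hidden limit measures for all groups of variables, and a regularly varying first-order tail to belong to one distribution. The first-order tail may carry conditional limits with arbitrary normalizations. For finite mixtures of canonical conditional limits with scale exponents in $[0,1)$, the conditions involve only the limits and their parameters. Among vectors with regular variation for all groups, existence of a limit set creates no further link between the other descriptions. Finally, when convergence to the exponent measure has polynomial rate $c$, that measure determines the limit set truncated from below at $1/(1+c)$, and nothing more. In particular, no distribution with a finite continuous gauge function approaches a H\"usler--Reiss limit at a polynomial rate.
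\end{abstract}

\section{Introduction}

There are many ways of moving into the tail of a multivariate distribution, and each has its own limit theory. Multivariate regular variation uses an exponent measure to describe the observations in which at least one variable is large. The conditional extreme value model \citep{HT04,HR07} examines the same observations at a finer resolution, by recentring and rescaling the variables that lag behind. Hidden regular variation \citep{LT96,R02} concerns the rarer events in which every variable of a group is large, whilst \citet{WT13} and \citet{SWT20} record decay rates when thresholds grow at unequal speeds. In light-tailed margins, one may also shrink the entire sample and ask for its limiting shape \citep{DMR88,KR91}.

Building on \citet{N14}, \citet{NW22} showed that this limit set $G$ ties the representations together. It determines the decay rates, contains the directions along which conditional limits are centred and, under a second-order assumption on the density, identifies their scale exponents. These results now support statistical methodology \citep{ST24,WC24} and graphical modelling \citep{PW26}. They leave open how far the unification extends. In their discussion, Nolde and Wadsworth observe that $G$ does not reveal the exponent measure, although examples suggest some relation between the two. They also point out that $G$ need not exist, and leave for future work the connections that make no reference to it.

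These questions are parts of a single problem: given a candidate for each representation, is there one distribution that has them all? Every necessary condition is a link, and a proof of sufficiency shows that no link has been missed. Earlier work treats one or two representations at a time. \citet{KR91} characterize limit sets when the margins are free. \citet{MR04} generate hidden regular variation from mixtures, and \citet{MR11} study successive hidden limits, including those with mass at infinity. The consistency of conditional limits is examined by \citet{DR11}, \citet{LT14} and \citet{DJ17}. The closest work is that of \citet{BEN12}, who show that the limit set of a meta distribution can be changed drastically without affecting its heavy-tailed asymptotics. From this literature we take the idea of superposing components of different orders. The difficulty in treating all representations at once is that mass placed along one ray is seen by many groups of variables, at different thresholds, whilst the margins must remain exactly exponential.

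We solve the problem in every dimension for a limit set, a family of hidden limit measures and a regularly varying first-order tail, the last of which contains both the exponent measure and any conditional limits. The data consist of limits and exponents; slowly varying factors in the hidden limits are not prescribed. Four conditions turn out to be necessary and sufficient. Beyond the known formula for the decay rates, they say that the hidden limits are arranged in layers, and that $G$ has a point at which each part of each limit can be placed. We then eliminate $G$ to obtain the links that hold without it. Lastly, we determine exactly what the exponent measure says about $G$ when convergence has a given polynomial rate.

Section~\ref{sec:def} defines the representations. The results and their proofs are in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:ex} and discussion in Section~\ref{sec:disc}. Numbered results of \citet{NW22} refer to the arXiv version.

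\section{Background and definitions}
\label{sec:def}

Throughout, $X=(X_1,\ldots,X_d)$, $d\ge2$, has standard exponential margins, and $C$ is a non-empty subset of $D=\{1,\ldots,d\}$. Operations on vectors are componentwise. We write $|x|=\max_i|x_i|$, $\un{x}_C=\min_{i\in C}x_i$ and $\one=(1,\ldots,1)$, and take $1/\infty=0$.

\subsection{Multivariate and hidden regular variation}
\label{sec:rv}

Let $p_C(t)=\pr(\un{X}_C>t)$. The residual tail dependence coefficient $\eta_C\in[0,1]$ is defined by $-t^{-1}\log p_C(t)\to1/\eta_C$ as $t\to\infty$. We say that $X$ is \emph{regularly varying for all groups} if every $\eta_C$ exists and, for each $C$ in $\cC=\{C:\eta_C>0\}$,
\begin{equation}\label{eq:Q}
\pr(X-t\one\in\cdot\mid\un{X}_C>t)\to Q_C\qquad\text{weakly on }[-\infty,\infty]^d.
\end{equation}
In Pareto margins, this is regular variation on the cones $(0,\infty]^C\times[0,\infty]^{D\setminus C}$.

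By~\eqref{eq:Q}, $p_C(t+s)/p_C(t)\to Q_C\{\un{z}_C>s\}$ for all but countably many $s>0$, and telescoping identifies the limit as $e^{-s/\eta_C}$. Hence $Q_C$ is carried by $S_C=\{z\in[-\infty,\infty]^d:\un{z}_C>0\}$, and
\begin{equation}\label{eq:hom}
Q_C(V+s\one)=e^{-s/\eta_C}Q_C(V),\qquad V\subseteq S_C,\quad s\ge0.
\end{equation}
Under any probability measure on $S_C$ satisfying~\eqref{eq:hom}, $\un{z}_C$ is finite. Moreover, each hyperplane $\{z_i=c\}$, $c\in\R$, is null, since it has uncountably many disjoint translates.

For singletons, $\eta_j=1$ and~\eqref{eq:Q} is multivariate regular variation. The exponent measure $\nu$, on $[-\infty,\infty)^d\setminus\{-\infty\one\}$, agrees with $Q_j$ on $S_j$ and satisfies $\nu(V+s\one)=e^{-s}\nu(V)$ for all $s\in\R$.

For disjoint $A,B\subseteq D$, the \emph{stratum} $\Sigma_{A,B}$ consists of those $z$ that equal $+\infty$ on $A$, are finite on $B$, and equal $-\infty$ elsewhere. We associate with it the region
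\[
F_{A,B}=\{y\in[0,\infty)^d:\ y_i\ge1\text{ on }A,\ \ y_i=1\text{ on }B,\ \ y_i\le1\text{ elsewhere}\}.
\]

\subsection{Different scaling orders}

We define the coefficients of \citet{WT13} and \citet{SWT20} on the logarithmic scale. For non-zero $\omega\in[0,\infty)^d$, $C\ne D$ and $\delta\in(0,1)$,
\begin{align}
\lambda(\omega)&=\lim_{t\to\infty}-t^{-1}\log\pr(X>t\omega),\label{eq:lambda}\\
1/\tau_C(\delta)&=\lim_{t\to\infty}-t^{-1}\log\pr\Big(\un{X}_C>t,\ \max_{i\notin C}X_i\le\delta t\Big).\label{eq:tau}
\end{align}
We take $\tau_C$ to be non-decreasing and right-continuous, and require~\eqref{eq:tau} only at its continuity points.

\subsection{Conditional extremes}
\label{sec:ce}

Conditional extremes limits describe $X$ given $X_j>t$, after a normalization that may take many forms. The following definition covers all of them. A \emph{first-order tail} is a finite measure $\mu$ on $[0,\infty)^d$ whose margins have densities bounded by $e^{-y}$, and such that, for each $j$, $e^t\mu\{x:x-t\one\in\cdot\,,\ x_j>t\}$ converges weakly on $[-\infty,\infty]^d$ to a probability measure $Q_j$. We say that $X$ \emph{has first-order tail} $\mu$ if its law differs from $\mu$ on $\{|x|>t\}$ by $o(e^{-t})$ in total variation. In that case $X$ and $\mu$ have the same exponent measure, and the same weak limits given $x_j>t$ under every normalization. The law of a multivariate regularly varying $X$ is itself a first-order tail for $X$.

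The normalizations used in practice are the canonical ones of \citet{HT04}. We allow finite mixtures of these, as in \citet{TETRJ23}, so that the exponent measure may charge any collection of strata. A \emph{label} is a pair $\ell=(\alpha,\beta)\in[0,1]^d\times[0,1)^d$, and we put
\[
B_\ell=\{i:\alpha_i=1,\ \beta_i=0\},\qquad Z_\ell=\{z\in\R^d:z_i\ne0\text{ whenever }\beta_i>0\}.
\]
A \emph{canonical family} specifies, for each $j$, a finite set $\cL_j$ of labels with $j\in B_\ell$, and non-zero measures $K^j_\ell$, $\ell\in\cL_j$, on $Z_\ell\cap\{z_j=0\}$ whose masses sum to one. A first-order tail has this family as its conditional limits if
\begin{equation}\label{eq:ce}
e^t\mu\big\{x:(x-\alpha x_j)/x_j^{\beta}\in\cdot\,,\ x_j>t\big\}\to K^j_\ell\qquad\text{vaguely on }Z_\ell,\qquad \ell\in\cL_j,\ j\in D.
\end{equation}
When $\cL_j$ has one element, this is the usual weak convergence. Removing the hyperplanes $\{z_i=0\}$ prevents a component from being counted again on too coarse a scale.

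\subsection{Limit sets}

The vector $X$ has limit set $G$, a non-empty compact set, if $n$ independent copies of $X/\log n$ converge onto $G$ in probability in the Hausdorff metric. This holds if and only if, for open sets $U$,
\begin{equation}\label{eq:cloud}
n\pr(X/\log n\notin U)\to0\ \text{ when }U\supseteq G,\qquad n\pr(X/\log n\in U)\to\infty\ \text{ when }U\cap G\ne\emptyset;
\end{equation}
see \citet[Proposition~1]{NW22}. The same elementary criterion applies to any triangular array with independent, identically distributed points in each row. A set $G$ is star-shaped if $x\in G$ implies $sx\in G$ for $s\in[0,1]$, and its gauge function is $g(x)=\inf\{t\ge0:x\in tG\}$. For compact star-shaped $G$, define
\begin{gather*}
\eta^G_C=\max_{x\in G}\un{x}_C,\qquad 1/\lambda^G(\omega)=\max\{r\ge0:r\omega\le x\text{ for some }x\in G\},\\
\tau^G_C(\delta)=\max\Big\{\un{x}_C:x\in G,\ \max_{i\notin C}x_i\le\delta\un{x}_C\Big\}.
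\end{gather*}
By compactness, $\tau^G_C$ is right-continuous.

Since a limit set may fail to exist, we use a substitute that is always defined:
\[
g_*(x)=\lim_{\epsilon\downarrow0}\liminf_{t\to\infty}-t^{-1}\log\pr(|X/t-x|<\epsilon),\qquad G_*=\{x:g_*(x)\le1\}.
\]
The next result is a standard large deviation argument \citep[cf.][]{dV16}. When a limit set exists, the formulae are those of \citet{NW22}.

\begin{prop}\label{prop:upper}
\begin{enumerate}[(i)]
\item $G_*$ is a compact star-shaped subset of $[0,1]^d$ with gauge function $g_*$. For closed $F$, $\liminf_{t\to\infty}-t^{-1}\log\pr(X\in tF)\ge\inf_Fg_*$.
\item If the limit~\eqref{eq:lambda} exists, it equals $\lambda^{G_*}(\omega)$. If the limit~\eqref{eq:tau} exists at a continuity point of $\tau^{G_*}_C$, it equals $1/\tau^{G_*}_C(\delta)$.
\item If $X$ has limit set $G$, then $G=G_*$ and the limits in (ii) exist.
\end{enumerate}
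\end{prop}

\begin{proof}
The function $g_*$ is lower semicontinuous and $1$-homogeneous, with $g_*(0)=0$, and the margins give $g_*(x)\ge|x|$. The bound in (i) follows by a finite covering when $F$ is compact, and in general from $\pr(|X|>tR)\le de^{-tR}$.

For open $O$, the definition of $g_*$ gives
\begin{equation}\label{eq:open}
\liminf_{t\to\infty}-t^{-1}\log\pr(X\in tO)\le\inf_Og_*.
\end{equation}
By homogeneity, $g_*$ has infimum $\lambda^{G_*}(\omega)$ over both $\{y\ge\omega\}$ and $\{y_i>\omega_i\text{ whenever }\omega_i>0\}$. Its infimum over $\{\un{y}_C\ge1,\max_{i\notin C}y_i\le\delta\}$ is $1/\tau^{G_*}_C(\delta)$, and with strict inequalities the infimum is at most $1/\tau^{G_*}_C(\delta-)$. This proves (ii).

For (iii), the second part of~\eqref{eq:cloud} gives $G\subseteq G_*$. If $x\notin G$, then $sx\notin G$ for some $s\in(0,1)$, so the first part gives $g_*(sx)\ge1$ and $g_*(x)>1$. Finally, let $y\in O$ with $0<g_*(y)<\infty$. Applying~\eqref{eq:cloud} near $y/g_*(y)$, with $\log n\sim tg_*(y)$, shows that~\eqref{eq:open} holds with $\limsup$ in place of $\liminf$.
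\end{proof}

\section{Compatibility of the representations}
\label{sec:main}

\subsection{Necessary and sufficient conditions}

We are given a first-order tail $\mu$, a non-empty compact set $G$ and numbers $\eta_C\in[0,1]$. For each $C\in\cC=\{C:\eta_C>0\}$, we are also given a probability measure $Q_C$ on $S_C$ satisfying~\eqref{eq:hom}. For singletons, $\eta_j=1$ and $Q_j$ is the limit supplied by $\mu$.

\begin{theorem}\label{thm:main}
There is a vector $X$ with standard exponential margins that has limit set $G$, has first-order tail $\mu$, and is regularly varying for all groups with coefficients $\eta_C$ and limits $Q_C$, if and only if the following conditions hold.
\begin{enumerate}
\item[(L1)] $G$ is a star-shaped subset of $[0,1]^d$, and $\eta_C=\eta_C^G$ for every $C$.
\item[(L2)] There are a partition of $\cC$ into layers $\cC_1,\ldots,\cC_L$, and finite measures $m_k$ carried by $U_k=\bigcup_{C\in\cC_k}S_C$, such that:
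\begin{enumerate}
\item[(a)] $\cC_1$ contains the singletons, $\eta_C$ has a constant value $\eta_{(k)}$ on $\cC_k$, and $\eta_{(1)}\ge\cdots\ge\eta_{(L)}$;
\item[(b)] $m_k(S_C)>0$ and $Q_C=m_k(\cdot\cap S_C)/m_k(S_C)$ for $C\in\cC_k$;
\item[(c)] $m_k(S_C)=0$ for $C\notin\cC_1\cup\cdots\cup\cC_k$.
\end{enumerate}
\item[(L3)] If $Q_C(\Sigma_{A,B})>0$, then $G$ meets $\eta_CF_{A,B}$.
\item[(L4)] For every $\epsilon>0$, $\mu\{x:|x|>t,\ \dist(x/|x|,G)>\epsilon\}=o(e^{-t})$.
\end{enumerate}
\end{theorem}

The conditions have simple interpretations. Condition (L1) is the link found by \citet{N14}. In (L2), a layer collects groups whose joint exceedances have comparable probabilities. The groups in one layer must see restrictions of a common measure, and that measure cannot charge the events of later layers. This is the structure of a dimensionally ordered family of measures in the sense of \citet{Renyi56}.

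For (L3), slide the orthant $\{\un{x}_C\ge r\}$ down the diagonal until it touches $G$, which happens at $r=\eta_C$. The observations that make up $Q_C$ lie near the points of contact. A coordinate can stay within bounded distance of the threshold only if it equals $\eta_C$ at such a point. It can escape upwards only if it is at least $\eta_C$, and downwards only if it is at most $\eta_C$. Likewise, (L4) places the first-order tail where $G$ touches the upper faces of the unit cube. Thus $G$ restricts the strata that a limit measure may charge, but not the distribution within a stratum.

\begin{proof}[Proof of necessity]
We show that (L1)--(L4) hold with $G=G_*$, whether or not $X$ has a limit set. Proposition~\ref{prop:upper} gives (L1).

Choose $t_n\to\infty$ along which all ratios $p_C/p_{C'}$, for $C,C'\in\cC$, converge in $[0,\infty]$. Put two groups in the same layer if their ratio has a finite positive limit, and order the layers by decreasing probability. Then (a) holds, because $p_C(t)\le e^{-t}=p_j(t)$. Fix $C_k\in\cC_k$ and consider $\pr(X-t_n\one\in\cdot\cap U_k)/p_{C_k}(t_n)$. Its restriction to $S_C$, $C\in\cC_k$, converges to a positive multiple of $Q_C$, and the boundaries of all the sets $S_{C'}$ are $Q_C$-null. It therefore converges to a measure $m_k$ satisfying (b). Part (c) holds because $p_C(t_n)=o\{p_{C_k}(t_n)\}$ for the groups concerned.

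If $Q_C(\Sigma_{A,B})>0$, then for some $R$ the measure $Q_C$ charges the open set on which $z_i>0$ for $i\in A$, $|z_i|<R$ for $i\in B$, and $z_i<0$ otherwise. Hence $X/t$ lies within $R/t$ of $F_{A,B}$ with probability at least $e^{-t/\eta_C+o(t)}$. By Proposition~\ref{prop:upper}(i), every closed $\epsilon$-neighbourhood of $F_{A,B}$ meets the compact set $G_*/\eta_C$. So does $F_{A,B}$ itself, which is (L3).

On the closed set $\{y:|y|\ge1,\ \dist(y/|y|,G_*)\ge\epsilon\}$, the infimum of $g_*$ exceeds one. Proposition~\ref{prop:upper}(i) gives (L4) for the law of $X$, and hence for $\mu$.
\end{proof}

\subsection{Construction of the distribution}
\label{sec:constr}

We remove a vanishing fraction of $\mu$ and redistribute it along curves that follow rays through points of $G$. The curves deviate from the rays by $o(t)$, which the limit set does not register. Deviations of a larger order $\sigma(t)$ separate layers with different values of $\eta$, and deviations of a smaller order $s(t)$ separate layers with the same value.

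\begin{proof}[Proof of sufficiency]
\emph{Step 1: the two scales.} By (L4), there are $\epsilon_m\downarrow0$ such that
\[
\mu\{|x|\ge m,\ \dist(x/|x|,G)>\epsilon_m\}=o(e^{-m}).
\]
Obtain $\mu_1$ from $\mu$ by deleting, in each shell $m\le|x|<m+1$, $m\ge1$, the points with $\dist(x/|x|,G)>\epsilon_m$. The mass deleted from $\{|x|>t\}$ is $o(e^{-t})$. Choose a smooth increasing concave function $\sigma(t)=o(t)$ with $\sigma(t)\ge\max(t^{1/2},2t\epsilon_{\lfloor t\rfloor})$ for $t\ge1$. Then $\sigma'(t)\to0$, and by (L1),
\begin{equation}\label{eq:mu1}
\un{x}_C\le\eta_C|x|+\sigma(|x|)/2\qquad\text{for $\mu_1$-almost every $x$ with }|x|\ge1.
\end{equation}
If $C\notin\cC_1$ and $j\in C$, then $Q_j(S_C)=0$ by (L2). There is therefore a function $\rho(u)\to0$ such that
\begin{equation}\label{eq:rho}
e^{-u}-\mu_1\{x_j>u\}\le\rho(u)e^{-u}\quad(j\in D),\qquad\mu\{\un{x}_C>u\}\le\rho(u)e^{-u}\quad(C\notin\cC_1).
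\end{equation}
Choose a smooth concave function $s\ge2$ on $[0,\infty)$ that increases to infinity so slowly that
\begin{equation}\label{eq:s}
s(t)=O(\log t),\qquad s(t)\sigma'(t)\to0,\qquad\rho(t)e^{2Ls(t)}\to0.
\end{equation}
Concavity gives $s'(t)\le s(t)/t$. For $2\le k\le L$ and large arguments, define
\[
h_k(t)=\eta_{(k)}t+\sigma(t)1\{\eta_{(k)}<1\}-2(k-1)s(t),\qquad q_k(u)=\exp\{-h_k^{-1}(u)\}.
\]
Note that $s(t)\{h_k'(t)-\eta_{(k)}\}\to0$. The function $q_k$ will be the order of $p_C$ for $C\in\cC_k$.

\medskip\noindent\emph{Step 2: thinning.} Let $\mu_2(\mathrm dx)=\{1-1/s(|x|)\}\mu_1(\mathrm dx)$, and let $\Delta_j$ be the standard exponential law minus the $j$th margin of $\mu_2$. The $\Delta_j$ are absolutely continuous measures with a common positive total mass. Given $x_j>u$, the excess $|x|-u$ is positive and tight, and $s(u+R)\sim s(u)$ for fixed $R$. With~\eqref{eq:rho} and~\eqref{eq:s}, this gives
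\begin{equation}\label{eq:deficit}
\Delta_j(u,\infty)\sim e^{-u}/s(u).
\end{equation}

\medskip\noindent\emph{Step 3: the added mass.} A \emph{piece} is specified by a family of curves $\xi(t)$, $t\ge t_0$, indexed by a parameter that has a finite measure $\pi$. It is the image of $e^{-t}\dd t\dd\pi\dd v$ under $\xi(t)+v/t$, where $v$ is uniform on $[0,1]^d$. The term $v/t$ serves only to provide a density. We use three kinds of piece.

The \emph{background} has parameter $x$, distributed according to a probability measure with support $G$, and $\xi(t)=x\{t-2Ls(t)\}$.

For each $j$ there is a \emph{marginal piece} consisting of one curve. Choose $x\in G$ with $x_j=1$, which is possible since $\eta^G_j=1$, and set
\[
\xi_j(t)=t-\log s(t),\qquad\xi_i(t)=x_i\{t-2Ls(t)\},\quad i\ne j.
\]

For each $k\ge2$ and each stratum $\Sigma=\Sigma_{A,B}$ charged by $m_k$, there is a \emph{hidden piece}. Write $\eta=\eta_{(k)}$. Some $Q_C$ with $C\in\cC_k$ charges $\Sigma$. Hence $B\ne\emptyset$ and $C\subseteq A\cup B$, so that $\Sigma\cap\{\un{z}_B>0\}\subseteq U_k$. Let $\pi$ be the image, under $z\mapsto z-\un{z}_B\one$, of the restriction of $m_k$ to this set. Since $m_k$ inherits the homogeneity~\eqref{eq:hom} on $U_k$,
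\begin{equation}\label{eq:polar}
m_k(V)=\iint1\{z+r\one\in V\}\,\eta^{-1}e^{-r/\eta}\dd r\,\pi(\mathrm dz),\qquad V\subseteq\Sigma\cap U_k,
\end{equation}
where $r$ ranges over $\R$. In particular $\pi\ne0$, so $m_k(S_{C'})>0$ for every $C'\subseteq A\cup B$. By (L3), choose $x\in G\cap\eta F_{A,B}$. The curve with parameter $z$ is
\[
\xi_i(t)=\begin{cases}
x_i\{t-2Ls(t)\},&x_i\ne\eta,\\
h_k(t)+\min\{z_i,s(t)\},&x_i=\eta,\ i\in A\cup B,\\
h_k(t)-2Ls(t),&x_i=\eta,\ i\notin A\cup B.
\end{cases}
\]

Take $t_0$ so large that all curves lie in $[0,\infty)^d$ and the total mass of the pieces is less than that of $\Delta_j$. Let $\mu_3$ be their sum, plus the multiple of the uniform law on $[0,1]^d$ that makes the two masses equal.

\medskip\noindent\emph{Step 4: exact margins.} Apart from the $j$th coordinate of the $j$th marginal piece, every coordinate of every curve is at most $t-s(t)$ for large $t$. Therefore
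\[
\mu_3\{x_j>u\}=\{1+o(1)\}e^{-u}/s(u)+O(e^{-u-s(u)})\sim\Delta_j(u,\infty).
\]
Let $T_j$ be the non-decreasing map that carries the $j$th margin of $\mu_3$ to $\Delta_j$. By~\eqref{eq:deficit}, $T_j(y)-y$ is bounded and tends to zero as $y\to\infty$. Let $X$ have as its law the sum of $\mu_2$ and the image of $\mu_3$ under $T=(T_1,\ldots,T_d)$. Its margins are standard exponential. Write $\tilde\xi(t)=T\{\xi(t)+v/t\}$. Then $|\tilde\xi-\xi|\le b$ for a constant $b$, and $\tilde\xi_i-\xi_i\to0$ when $\xi_i\to\infty$.

\medskip\noindent\emph{Step 5: first-order tail and limit set.} The mass removed from or added to $\mu$ on $\{|x|>t\}$ is $o(e^{-t})$, so $X$ has first-order tail $\mu$.

Uniformly over the curves, $\tilde\xi(t)$ lies within $o(t)$ of $tG$. The same is true of the points of $\mu_2$, with $t=|x|$. The total mass with $t>u$ is $O(e^{-u})$. Let $U\supseteq G$ be open. As $G$ is star-shaped, there is $\epsilon>0$ such that all points with $t\le(1+\epsilon)\log n$ lie in $U\log n$ for large $n$. This gives the first part of~\eqref{eq:cloud}. If $U$ meets $G$, then for small $\epsilon$ the part of the background with $t/\log n\in[1-2\epsilon,1-\epsilon]$ gives $U\log n$ mass at least a constant times $n^{-1+\epsilon}$. This gives the second part. Hence $X$ has limit set $G$, and by Proposition~\ref{prop:upper} and (L1) its coefficients are $\eta_C$.

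\medskip\noindent\emph{Step 6: negligible contributions to the hidden limits.} For $j\in C\in\cC_1$, the first-order tail gives~\eqref{eq:Q} with limit $Q_j(\cdot\mid S_C)$, which is $Q_C$ by (L2). Now fix $k\ge2$ and $C\in\cC_k$, and write $\eta=\eta_{(k)}$. It suffices to prove that
\begin{equation}\label{eq:goal}
\pr(X-u\one\in\cdot\,,\ \un{X}_C>u)/q_k(u)\to m_k(\cdot\cap S_C)\quad\text{weakly}.
\end{equation}

Call a coordinate of a curve \emph{low} if $\xi_i(t)\le h_k(t)-s(t)$ for large $t$; all such bounds below are uniform in the parameter. If a curve has a low coordinate in $C$, then $\min_{i\in C}\tilde\xi_i(t)>u$ forces $h_k(t)>u+s(t)-b$, so that $t-h_k^{-1}(u)\to\infty$ as $u\to\infty$. A piece all of whose curves have a low coordinate in $C$ thus contributes $o\{q_k(u)\}$ to the probability in~\eqref{eq:goal}.

The measure $\mu_2$ also contributes $o\{q_k(u)\}$. If $\eta<1$, this follows from~\eqref{eq:mu1} by the argument just given, with $t=|x|$. If $\eta=1$, it follows from~\eqref{eq:rho} and~\eqref{eq:s}, since $q_k(u)\ge e^{-u-2Ls(u)}$ for large $u$.

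By (L1), each $x\in G$ has a coordinate $i\in C$ with $x_i\le\eta$, and then $x_i\{t-2Ls(t)\}$ is low. This disposes of the background. It also disposes of the $j$th marginal piece, because we can choose $i\ne j$: this is automatic if $\eta<1$, and possible if $\eta=1$ since $|C|\ge2$.

Consider the hidden piece of layer $k'$, with stratum $\Sigma_{A,B}$ and point $x$, and take $i\in C$ with $x_i\le\eta$. This coordinate is low if $x_i<\eta$, or if $x_i=\eta\ne\eta_{(k')}$. We may therefore assume $x_i=\eta=\eta_{(k')}$. There are three cases.
\begin{itemize}
\item If $k'>k$, then $\xi_i\le h_{k'}+s\le h_k-s$, so $i$ is low.
\item If $k'\le k$ and some $i'\in C$ lies outside $A\cup B$, then $x_{i'}\le\eta$. Either $x_{i'}<\eta$, or $\xi_{i'}=h_{k'}-2Ls\le h_k-s$. In both situations $i'$ is low.
\item If $k'\le k$ and $C\subseteq A\cup B$, then $m_{k'}(S_C)>0$, and (L2)(c) forces $k'=k$.
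\end{itemize}

\medskip\noindent\emph{Step 7: the main contribution.} It remains to treat a hidden piece of layer $k$ with $C\subseteq A\cup B$. Put $t_u=h_k^{-1}(u)$ and substitute $r=h_k(t)-u$. For fixed $(r,z,v)$, we have $\tilde\xi(t)-u\one\to z+r\one$ in $[-\infty,\infty]^d$, and
\[
\frac{e^{-t}\dd t}{q_k(u)}=\frac{e^{-(t-t_u)}}{h_k'(t)}\dd r,\qquad\frac{e^{-(t-t_u)}}{h_k'(t)}\to\eta^{-1}e^{-r/\eta}.
\]
Some $i\in C$ has $x_i=\eta$, so for large $u$ the event $\min_{i\in C}\tilde\xi_i>u$ requires $r\ge-2s(t_u)$. It also requires $r+\un{z}_C>-b$. For $-2s(t_u)\le r\le0$, we have $t-t_u=r/\eta+o(1)$ uniformly, because $s(h_k'-\eta)\to0$. On this range the integrand is bounded by a multiple of $e^{-r/\eta}1\{r+\un{z}_C>-b\}$, which is integrable by~\eqref{eq:polar}, as $m_k(\Sigma\cap S_C)<\infty$. For $r>0$ it is bounded by a multiple of $e^{-r/2}$.

By dominated convergence and~\eqref{eq:polar}, the contribution of the piece converges weakly to $m_k(\cdot\cap\Sigma\cap S_C)$. Strata with $C\not\subseteq A\cup B$ do not meet $S_C$, so summing over the strata gives~\eqref{eq:goal}.
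\end{proof}

\begin{rmk}\label{rmk:nohidden}
Omit the hidden pieces and the second bound in~\eqref{eq:rho}, and take $L=1$. Steps 1--5 then show that a compact star-shaped $G\subseteq[0,1]^d$ and a first-order tail $\mu$ occur together whenever (L4) holds. The points needed for the marginal pieces exist by (L4).
\end{rmk}

\subsection{Conditional extremes in canonical form}

We now replace $\mu$ by its conditional limits. For a label $(\alpha,\beta)$, let $\alpha^\circ_i=\alpha_i1\{\beta_i=0\}$. Condition (C2) below extends the familiar formula for changing the conditioning variable under asymptotic dependence \citep[see, e.g.,][]{S20}.

\begin{prop}\label{prop:canon}
A canonical family arises from some first-order tail if and only if, for all $j$ and $\ell=(\alpha,\beta)\in\cL_j$:
\begin{enumerate}
\item[(C1)] $K^j_\ell$-almost everywhere, $z_i\ge0$ if $\alpha_i=0$, and $z_i<0$ if $\alpha_i=1$ and $\beta_i>0$;
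\item[(C2)] for $k\in B_\ell$, we have $\ell\in\cL_k$, and $K^k_\ell$ is the image of $e^{z_k}K^j_\ell(\mathrm dz)$ under $z\mapsto z-z_k\alpha^\circ$.
\end{enumerate}
For any such tail, $Q_j$ is the law of $E\one+\tilde z$. Here $E$ is standard exponential, $(\ell,z)$ is drawn independently from the measures $K^j_\ell$, and $\tilde z$ equals $z$ on $B_\ell$ and $-\infty$ elsewhere. Condition (L4) holds if and only if $\alpha\in G$ for every label.
\end{prop}

\begin{proof}
Distinct labels occupy asymptotically disjoint regions. Indeed, suppose that $x_j\to\infty$ and the vector normalized with $\ell$ stays in a compact subset of $Z_\ell$. When it is normalized with $\ell'\ne\ell$, either some coordinate tends to infinity in modulus, or a coordinate with $\beta_i'>0$ tends to zero. It therefore leaves every compact subset of $Z_{\ell'}$.

\emph{Necessity.} The first part of (C1) holds because $x\ge0$. If the second failed, $\mu\{x_i>t+\epsilon t^{\beta_i}\}$ would be at least of order $e^{-t}$ for some $\epsilon>0$, contradicting the marginal bound. Applying~\eqref{eq:ce} at thresholds $t+r$ shows that the normalized vector is asymptotically independent of $x_j-t$. Hence, vaguely on $Z_\ell$,
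\begin{equation}\label{eq:M}
e^t\mu\{(x-\alpha t)/t^\beta\in\cdot\,\}\to\iint1\{z+r\alpha^\circ\in\cdot\,\}\,e^{-r}\dd r\,K^j_\ell(\mathrm dz).
\end{equation}
For $k\in B_\ell$, the limit charges the set where the $k$th coordinate is positive. So the region of label $\ell$ retains positive probability given $x_k>t$. Since the labels in $\cL_k$ account for all of this conditional probability, $\ell\in\cL_k$. The left side of~\eqref{eq:M} does not involve $j$, and the substitution $r'=r+z_k$ on the right gives (C2). The formula for $Q_j$ follows from~\eqref{eq:M} and (C1). The statement about (L4) holds because $x/|x|\to\alpha$ on the region of label $\ell$.

\emph{Sufficiency.} For a label $\ell$ write $B=B_\ell$, and let $\pi_\ell$ be the image of $\exp(\un{z}_B)K^j_\ell(\mathrm dz)$ under $z\mapsto z-\un{z}_B\alpha^\circ$. This is a finite measure on $\{\un{z}_B=0\}$, and by (C2) it does not depend on $j\in B$. Conversely, $K^j_\ell$ is the image of $e^{z_j}\pi_\ell(\mathrm dz)$ under $z\mapsto z-z_j\alpha^\circ$. Let $[z_i]_t$ be the point of $[-\log t,\log t]$ nearest to $z_i$, and put
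\[
\xi_i(t)=\begin{cases}t+\min\{t^{\beta_i}[z_i]_t,-2\log t\},&\alpha_i=1,\ \beta_i>0,\\ \alpha_it+t^{\beta_i}[z_i]_t,&\text{otherwise.}\end{cases}
\]
Let $\mu$ be the sum over the labels of the images of $(1-1/\log t)e^{-t}\dd t\,\pi_\ell(\mathrm dz)\dd v$, $t\ge t_1$, under $\xi(t)+v/t$. By (C1), it lives on $[0,\infty)^d$ when $t_1$ is large.

If $j\in B$, then $y=\xi_j(t)+v_j/t$ satisfies $t\le y\le t+z_j+1/t$ and $\mathrm dy/\mathrm dt\ge1-t^{-2}$. For large $t_1$, the resulting density of $y$ is at most $e^{z_j-y}\{1-1/(2\log y)\}$, and it vanishes for $y<t_1$. Moreover, $\sum_{\ell\in\cL_j}\int e^{z_j}\dd\pi_\ell=1$. If $j\notin B$, then $\xi_j(t)\le t-2\log t$ and $v_j/t$ has density at most $t$. The density contributed at $y$ is then bounded by
\[
\int_{t_1}^\infty te^{-t}1\{t-2\log t\ge y-1\}\dd t\le2e^{1-y}/\max(t_1,y).
\]
For large $t_1$, each margin of $\mu$ therefore has density at most
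\begin{equation}\label{eq:slack}
e^{-y}\big[1-1/\{4\log\max(t_1,y)\}\big].
\end{equation}

On $\{x_j>u\}$, the labels with $j\notin B$ have mass $O(e^{-u}/u)$. For the others, set $t=u+r$. For fixed $(r,z,v)$, we have $x_j-u\to r+z_j$ and $(x-\alpha x_j)/x_j^\beta\to z-z_j\alpha^\circ$. Dominated convergence, with bound $e^{-r}1\{r+z_j>-1\}$, and the disjointness of labels give~\eqref{eq:ce}, as well as convergence to $Q_j$.
\end{proof}

Together, Theorem~\ref{thm:main} and Proposition~\ref{prop:canon} give a criterion in terms of the limiting objects alone. It is unchanged under two of the regularity assumptions of \citet{NW22}.

\begin{cor}\label{cor:canon}
A limit set $G$, a family $(\eta_C,Q_C)$ and a canonical family belong to one vector with standard exponential margins if and only if (L1)--(L3), (C1) and (C2) hold, the $Q_j$ are as in Proposition~\ref{prop:canon}, and $\alpha\in G$ for every label. The vector can then be chosen so that:
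\begin{enumerate}[(i)]
\item $\pr(X>t\omega)$ is a regularly varying function of $e^t$ whenever $\lambda(\omega)<\infty$;
\item if the gauge function $g$ is finite and continuous on $[0,\infty)^d$, then $X$ has a density $f$ with $-\log f(x)=g(x)+o(|x|)$ as $|x|\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Only (i) and (ii) remain to be shown. Apply Section~\ref{sec:constr} to the tail just constructed, with $\epsilon_m$ decreasing so slowly that nothing is deleted outside a bounded set. Apart from a bounded part, $\mu_2+\mu_3$ is then a mixture of curves with weight $e^{-t}\{1+o(1)\}$, whose velocities converge uniformly to points $x\in G$.

(i) Let $\lambda_x=\max_{i:\omega_i>0}\omega_i/x_i\ge\lambda(\omega)$. For each $\epsilon>0$, the curves with $\lambda_x>\lambda(\omega)+\epsilon$ make a negligible contribution to the orthant above $u\omega$. For large $u$, each other curve enters this orthant at a time $\theta(u)$ and remains there, and $\theta(u+w)-\theta(u)=w\lambda_x+o(1)$ uniformly over the curves. Letting $\epsilon\downarrow0$, the ratio of the masses at $u+w$ and $u$ tends to $e^{-w\lambda(\omega)}$. The map $T$ moves the thresholds by $o(1)$, so by monotonicity it does not affect this limit.

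(ii) Take the parameter of the background to be uniform on $G$, and omit $v/t$ in that piece. Its density at $y$ is proportional to
\[
\int_{t_0}^\infty\{t-2Ls(t)\}^{-d}\,1\{t-2Ls(t)\ge g(y)\}\,e^{-t}\dd t=e^{-g(y)+o(|y|)}.
\]
Every other piece, and $\mu_2$, has density at most a constant times $\int t^de^{-t}\dd t$, taken over those $t$ for which $y$ is within $o(t)$ of $tG$. By continuity of $g$, this is at most $e^{-g(y)+o(|y|)}$. The density of $\mu_3$ is also locally bounded away from zero and infinity. Since $\min\{g(y):y_j=1\}=1$, the logarithm of its $j$th marginal density is locally bounded and equals $-y_j+o(y_j)$. By~\eqref{eq:slack}, the same is true of $\Delta_j$. Thus $T$ has Jacobian $e^{o(|y|)}$ and moves points by a bounded distance, which proves (ii).
\end{proof}

\subsection{Links without a limit set}

Given functions $\lambda$ and $\tau_C$, with $\lambda(0)=0$, the largest set that they permit is
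\[
G^{\max}=\Big\{x\in[0,1]^d:\ \lambda(x)\le1,\text{ and }\un{x}_C\le\tau_C(\delta)\text{ whenever }\max_{i\notin C}x_i\le\delta\un{x}_C\Big\},
\]
where $C$ ranges over the proper subsets of $D$ and $\delta$ over $(0,1)$.

\begin{theorem}\label{thm:free}
\begin{enumerate}[(i)]
\item Let $X$ be regularly varying for all groups. There is a vector with standard exponential margins and a limit set that has the same first-order tail and the same $(\eta_C,Q_C)$ as $X$. It also has the same functions $\lambda$ and $\tau_C$, if these exist for $X$.
\item Data $\mu$, $(\eta_C,Q_C)$, $\lambda$ and $(\tau_C)$ belong to one vector with standard exponential margins, with or without a limit set, if and only if $G=G^{\max}$ is compact and satisfies (L1)--(L4), $\lambda=\lambda^G$ and $\tau_C=\tau_C^G$ for all $C\neq D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Necessity in Theorem~\ref{thm:main} was proved with $G=G_*$. Sufficiency now gives a vector with limit set $G_*$, and Proposition~\ref{prop:upper} identifies its $\lambda$ and $\tau_C$ with those of $X$. Here we use that right-continuous functions agreeing outside a countable set are equal.

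(ii) Sufficiency follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}. For necessity, we have $\lambda=\lambda^{G_*}$ and $\tau_C=\tau_C^{G_*}$, so $G_*\subseteq G^{\max}$. The set $\{\lambda\le1\}$ consists of the points lying below some point of $G_*$. It is therefore compact, and $\lambda^{G^{\max}}=\lambda$. The definition of $G^{\max}$ gives $\tau_C^{G^{\max}}\le\tau_C$, and the inclusion gives the reverse inequality.

If $x$ violates a constraint involving $\tau_C(\delta)$, then by right-continuity it does so with strict inequalities for a slightly larger $\delta$. The violating points thus form an open set, so $G^{\max}$ is compact. It is clearly star-shaped. Hence (L1) holds, (L2) does not involve $G$, and (L3) and (L4) pass from $G_*$ to the larger set.
\end{proof}

By part (i), any relation among these representations that can be proved by assuming a limit set remains true without that assumption.

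\subsection{Rates of convergence}
\label{sec:rates}

The construction above converges slowly, whereas statistical theory commonly assumes a polynomial rate \citep[e.g.,][]{EKS12}. For $c>0$, we say that $X$ is attracted to the exponent measure $\nu$ \emph{at rate $c$} if
\begin{equation}\label{eq:rate}
\sup_{y\in[t,\infty]^d}\big|\pr(X\not\le y)-\nu\{z\not\le y\}\big|\le e^{-(1+c)t+o(t)},\qquad t\to\infty.
\end{equation}
Equivalently, at exceedance probability $p=e^{-t}$, the error in the stable tail dependence function is at most $p^{c-o(1)}$, uniformly on the unit cube.

Choose $t_\nu\ge0$ with $\nu\{\max_iz_i>t_\nu\}=1$, and let $Y$ be the positive part of a vector drawn from $\nu$ restricted to this set. Up to location and the truncation at zero, $Y$ is the generalized Pareto vector of $\nu$. For $r\in(0,1)$, let $x\vee r$ have coordinates $\max(x_i,r)$, and let $G\vee r=\{x\vee r:x\in G\}$.

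\begin{theorem}\label{thm:rate}
Let $G\subseteq[0,1]^d$ be non-empty, compact and star-shaped, let $c>0$, and put $r=1/(1+c)$. There is a vector with standard exponential margins that has limit set $G$ and is attracted to $\nu$ at rate $c$ if and only if $n$ independent copies of $(Y/\log n)\vee r$ converge in probability onto $G\vee r$.
\end{theorem}

Thus $\nu$ determines the coordinates of points of $G$ that exceed $r$, and leaves the others free.

\begin{proof}
\emph{Necessity.} Let $r'>r$. The clouds of $(X/\log n)\vee r'$ converge onto $G\vee r'$. By~\eqref{eq:rate} with $t=r'\log n$, the distribution functions of $(X/\log n)\vee r'$ and $(Y/\log n)\vee r'$ differ uniformly by $o(1/n)$. The same is then true of the probabilities of any fixed finite union of boxes, and such sets suffice to check~\eqref{eq:cloud}. So the clouds of $(Y/\log n)\vee r'$ converge onto $G\vee r'$. Since $|x\vee r'-x\vee r|\le r'-r$, we may let $r'\downarrow r$.

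\emph{Sufficiency.} By~\eqref{eq:cloud} and compactness, there are $\epsilon_m\downarrow0$ such that, for integers $m\ge m_0$,
\begin{align}
\pr\big[\dist\{(Y/m)\vee r,\ G\vee r\}>\epsilon_m\big]&\le e^{-m},\label{eq:out}\\
\pr\big\{|(Y/m)\vee r-x\vee r|\le\epsilon_m\big\}&\ge e^{-m},\qquad x\in G.\label{eq:in}
\end{align}
We attach to $Y$ a random level $N$ and a random point $W\in G$. Let $(x^k)$ be a dense sequence in $G$. Independently of $Y$, draw $(m,k)$, $m\ge m_0$, with probability proportional to $m^{-2}2^{-k}$. If the event in~\eqref{eq:in} occurs for $x=x^k$, accept the draw with probability $e^{-m}$ divided by the probability of that event, and on acceptance set $(N,W)=(m,x^k)$. In all other cases, let $N$ be the least $m\ge m_0$ for which the event in~\eqref{eq:out} fails, and choose $W\in G$ measurably so as to minimize $|(Y/N)\vee r-W\vee r|$. Then, for some $\kappa>0$,
\begin{gather}
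|(Y/N)\vee r-W\vee r|\le\epsilon_N,\label{eq:close}\\
\pr(N>m)\le2e^{-m},\qquad\pr(N=m,\ W=x^k)\ge\kappa m^{-2}2^{-k}e^{-m}.\label{eq:N}
\end{gather}

Define $X_i'=Y_i$ if $Y_i>(r+\epsilon_N)N$, and $X_i'=NW_i$ otherwise. In the first case,~\eqref{eq:close} gives $W_i>r$ and $|Y_i/N-W_i|\le\epsilon_N$. Hence $|X'/N-W|\le\epsilon_N$ always, and by~\eqref{eq:N} the argument of Step 5 shows that $X'$ has limit set $G$. In the second case, both $X_i'$ and $Y_i$ are at most $(r+2\epsilon_N)N$. Therefore, for $y\ge t\one$,
\[
|\pr(X'\le y)-\pr(Y\le y)|\le\pr\{(r+2\epsilon_N)N>t\}\le e^{-t/r+o(t)},
\]
so $X'$ satisfies~\eqref{eq:rate}.

Finally, let $X_i$ be standard exponential and comonotone with $X_i'$, randomizing at atoms. The events $\{X_i>y\}$ and $\{X_i'>y\}$ are nested, and their probabilities differ by at most $e^{-(1+c)y+o(y)}$. Thus $X$ also satisfies~\eqref{eq:rate}. Moreover, $X-X'$ is bounded, so $X$ has limit set $G$.
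\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{The case $d=2$}

Let $G\subseteq[0,1]^2$ be compact and star-shaped, with $\eta=\eta^G_{1,2}>0$, and let $Q$ be a candidate for $Q_{1,2}$. Suppose that each conditional limit has one component. Write $(\alpha_j,\beta_j,K_j)$ for the parameters and limit law of the other variable given that $X_j$ is large, where $\beta_j\in[0,1)$ and $K_j$ has no atom at zero if $\beta_j>0$. By Corollary~\ref{cor:canon}, these objects occur together if and only if $(1,\alpha_1)$ and $(\alpha_2,1)$ belong to $G$, the sign conditions (C1) hold, and one of the following applies.

\paragraph{Asymptotic dependence:} $(\alpha_j,\beta_j)=(1,0)$ for both $j$, the law $K_2$ is the image of $e^zK_1(\mathrm dz)$ under $z\mapsto-z$, and $Q$ is the law of $(E,E+Z)$ given $E+Z>0$, where $Z\sim K_1$ is independent of $E$.

\paragraph{Asymptotic independence:} $(\alpha_j,\beta_j)\ne(1,0)$ for both $j$. The measure $Q$ charges $\R^2$ only if $(\eta,\eta)\in G$, charges $\{z_1=\infty\}$ only if $G$ meets $[\eta,1]\times\{\eta\}$, and charges $\{z_2=\infty\}$ only if $G$ meets $\{\eta\}\times[\eta,1]$.

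\subsubsection{The Gaussian limit set}
Let $g(x,y)=\{x+y-2\rho(xy)^{1/2}\}/(1-\rho^2)$, with $\rho\in(0,1)$. The links force $\alpha_1=\alpha_2=\rho^2$ and $\eta=(1+\rho)/2$. They impose no restriction on $\beta_1,\beta_2,K_1,K_2$ or $Q$, even among distributions with $-\log f(x)=g(x)+o(|x|)$. The value $\beta_j=1/2$ given by \citet[Proposition~5]{NW22} therefore depends on the further assumptions made there.

\subsubsection{The logistic limit set}
Let $g(x,y)=\theta^{-1}\max(x,y)+(1-\theta^{-1})\min(x,y)$, with $\theta\in(0,1)$, so that $G$ has a vertex at $(1,1)$. This set is compatible with every pair of conditional limits of the asymptotically dependent kind. It is also compatible with asymptotic independence: take $\alpha_j=1$, $\beta_j=1/2$ and $K_j$ on $(-\infty,0)$.

\subsubsection{Contact away from the diagonal}
\citet{NW22} observed that $(\eta,\eta)$ may lie outside $G$. In that case (L3) sends the whole hidden measure to infinity, so that for some $p\in[0,1]$,
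\[
\frac{\pr(X_1>t+x,\ X_2>t+y)}{\pr(X_1>t,\ X_2>t)}\to pe^{-x/\eta}+(1-p)e^{-y/\eta},\qquad x,y\ge0.
\]
If $G$ is symmetric, every $p$ occurs. Conversely, the formula $\eta=1/g(1,1)$ is valid as soon as the hidden measure has any mass in $\R^2$.

\subsection{Higher dimensions}

\subsubsection{Limit set and exponent measure}
A compact star-shaped $G\subseteq[0,1]^d$ and an exponent measure $\nu$ occur together if and only if $\eta^G_B=1$ whenever $\nu(\Sigma_{\emptyset,B})>0$. Necessity follows from Proposition~\ref{prop:upper}. For sufficiency, give each such $B$ a label with $\alpha\in G$, $\un{\alpha}_B=1$, and $\beta_i=1/2$ for $i\notin B$. Take the coordinates in $B$ from $\nu$, and fix the others at $1$ or $-1$ in accordance with (C1). Proposition~\ref{prop:canon} and Remark~\ref{rmk:nohidden} then apply. This is a general form of the sensitivity found by \citet{BEN12}.

\subsubsection{Links between hidden measures}
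The vine copula limit set in \citet[Section~4.2.2]{NW22} has $\eta_{1,2}=1/2$, and all its points with $x_1,x_2\ge1/2$ have $x_3>1/2$. By (L3), $Q_{1,2}$ is carried by $\{z_3=\infty\}$. Hence $Q_{1,2,3}=Q_{1,2}$ for every vector that has this limit set and is regularly varying for all groups.

Condition (L2) gives links that do not involve $G$. When $d=4$, for example,
\[
Q_{1,2}(S_{1,2,3})\,Q_{1,3}(S_{1,3,4})\,Q_{1,4}(S_{1,2,4})=Q_{1,3}(S_{1,2,3})\,Q_{1,4}(S_{1,3,4})\,Q_{1,2}(S_{1,2,4}).
\]

\subsection{Polynomial rates}

Let $X$ have limit set $G$ and be attracted to $\nu$ at rate $c$, and put $r=1/(1+c)$.

\paragraph{Asymptotic independence:} The clouds of $Y$ converge onto the union of the unit segments on the axes. The condition of Theorem~\ref{thm:rate} says that no point of $G$ has two coordinates above $r$. This is the familiar bound $c\le1/\eta_{i,j}-1$ for all pairs, and the theorem shows that it can be attained whatever the rest of $G$.

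\paragraph{Logistic model:} For $d=2$, the generalized Pareto distribution has the logistic limit set above \citep[Section~4.1.3]{NW22}. The set $G$ must coincide with it on $(r,1]^2$. At any polynomial rate, the angle of $G$ at $(1,1)$ therefore identifies $\theta$. Without a rate, it carries no information about $\theta$.

\paragraph{H\"usler--Reiss model:} Differences between coordinates of $Y$ have at most Gaussian tails, so its clouds converge onto the diagonal segment from $0$ to $\one$. Hence $\one\in G$, and every $x\in G$ with $|x|>r$ lies on the diagonal. If $g$ were finite and continuous, the points $x/g(x)$ with $x$ near $\one$ would contradict this. A distribution with such a gauge function can have a H\"usler--Reiss exponent measure, but it cannot approach that measure at any polynomial rate.

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:main} shows how much can be read from a limit set. It fixes the decay rates, and restricts the directions of the conditional limits and the strata of the hidden limits. The scale exponents and the distributions within strata are otherwise free of it. Methods that infer these from the shape of $G$ rest on additional modelling assumptions. Theorem~\ref{thm:rate} describes exactly what one common assumption, a polynomial rate of convergence, adds to the relation between $G$ and the exponent measure.

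Some finer information has not been included in the data. We have not prescribed the slowly varying factors of the probabilities $p_C$, nor limit laws along rays with unequal positive coordinates, and the coefficients $\tau_C$ were treated on the logarithmic scale. For conditional normalizations outside the canonical class, Theorem~\ref{thm:main} gives all links with the other representations, but takes the mutual consistency of the conditional limits as given, through the existence of $\mu$. It would also be of interest to extend Theorem~\ref{thm:rate} to rates for the hidden and conditional limits.

\end{document}
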